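# The Exact Threshold for Rate Loss on a Three-User BB84 Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost-constrained 3-user classical-quantum broadcast channel of Bernard and Padakandla, in which the XOR of two users' inputs selects the BB84 basis seen by the first receiver. They showed that coset codes give all three users their interference-free capacities $C_1$ and $C_2>C_3$ if $C_1+C_2<C_{\rm joint}$, a single-letter joint decoding rate. We prove that no code improves on this condition. For all flip probabilities below $\frac12$ and every cost in $(0,\frac12]$, the triple is achievable if and only if $C_1+\max\{C_2,C_3\}\le C_{\rm joint}$. Past this threshold, user 1 pays an explicit penalty. We then show that the threshold does not come from a sum-rate bound. If the first receiver's flip probability lies in $[0.02,\frac12)$ and the cost is small enough, the inequality $R_1+R_2\le C_{\rm joint}$ fails immediately past the threshold, by a mechanism that needs non-commuting outputs.

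## I. Introduction

Interference on a broadcast channel can be decoded by the receiver (Rx) or precoded for by the transmitter (Tx). Precoding treats it as a channel state known only to the Tx [2], [3], and usually suffers a *rate loss* relative to an Rx that knows the state. With three users, the interference can be a sum of two codewords, and coset codes keep this sum decodable. This is the source of their advantage on classical broadcast channels [4] and on 3-user classical-quantum (CQ) broadcast channels (3-CQBCs) [5].

Bernard and Padakandla [1] built a non-commutative instance from the BB84 states. They computed its single-letter rate loss for IID states and embedded it in a 3-CQBC. They then asked for the largest rate $R_1^*$ of user 1 when users 2 and 3 operate at their capacities $C_2\ge C_3$ [1, Ex. 2]. Coset codes attain the interference-free rate $C_1$ if $C_2>C_3$ and $C_1+C_2<C_{\rm joint}$ [1, Thm. 2]. Their impossibility result [1, Prop. 3] concerns one subclass of a single-letter inner bound.

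A converse for all codes needs more than a rate loss for IID states. Here the state is a sum of codewords, so its law is chosen by the code designer. A similar difficulty arises for the corner points of the Gaussian interference channel [6].

Our first finding (Thm. 1) is a rate loss bound for a state sequence of *arbitrary* law. The loss is at least a constant times the square of the Rx's normalized equivocation about the state. This gives the exact threshold (Thm. 2):
$$R_1^*=C_1\iff C_1+C_2\le C_{\rm joint}.$$

One might expect this to follow from an outer bound $R_1+R_2\le C_{\rm joint}$ near the threshold. Our second finding (Thm. 3) is that this bound is false when Rx 1's flip probability lies in $[0.02,\frac12)$ and the cost is small. Just past the threshold, a two-level coset code beats both full interference decoding and the precoding rate of [1]. At one interference rate, it attains $(1-o(1))C_1$ as the cost tends to zero, while those two strategies give at most $C_1/2$.

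The usual telescoping identity [2] reduces Thm. 1 to one channel use with a *quantum* auxiliary system of unbounded dimension. We handle that system by observing that the overlap $\operatorname{tr}\sqrt\rho\sqrt{\rho'}$ of outputs in different bases does not depend on the input bits. We combine this with the Fawzi–Renner theorem [7] and an estimate in the style of Audenaert [8].

Thm. 3 uses multilevel coding [12] and the failure of Mrs. Gerber's lemma [9] under quantum conditioning. That failure was observed by Hirche and Reeb [10]. Tikku, Berta and Renes [11] used a parity encoding to favour a quantum Rx over a classical eavesdropper.

**Notation.** Logarithms are binary, $h$ is the binary entropy, $p*q=p(1-q)+(1-p)q$ and $y_+=\max\{y,0\}$. We write $H$, $I$ and $D$ for von Neumann entropy, mutual information and relative entropy. The Pauli matrices $Z$ and $X$ are denoted $\sigma_0$ and $\sigma_1$. For states $\rho,\rho'$, let $d(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_2$. For a state $\rho=\sum_s|s\rangle\langle s|\otimes\rho_s$ with a classical bit $S$ and subnormalized blocks $\rho_s$, let
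$$\mathcal A(\rho)=\operatorname{tr}\sqrt{\rho_0}\sqrt{\rho_1}.$$
The standard properties of $d$ and $\mathcal A$ are collected in Lemma 1 of the Appendix.

## II. Rate Loss in the BB84 Channel with an Arbitrary State Process

We first recall the point-to-point channel of [1, Ex. 1], leaving the law of the state unspecified.

**Ex. 1.** Fix $\delta\in[0,\frac12)$ and $\tau\in(0,\frac12]$. On input $x\in\{0,1\}$ and state $s\in\{0,1\}$, the Rx obtains a qubit $B$ in the state
$$\rho^{\delta}_{x,s}=\tfrac12\big(I+(-1)^x(1-2\delta)\sigma_s\big).$$
The inputs satisfy $\frac1n\sum_i\mathbb E X_i\le\tau$.

Put $\bar\delta=\tau*\delta\in(\delta,\frac12]$. Averaging over $X\sim\mathrm{Bern}(\tau)$ turns $\rho^\delta_{X,s}$ into $\rho^{\bar\delta}_{0,s}$. The channel $s\mapsto\rho^\delta_{0,s}$ with a uniform input has Holevo information
$$\chi(\delta)=h\Big(\tfrac12+\tfrac{1-2\delta}{2\sqrt2}\Big)-h(\delta).$$
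For independent $X\sim\mathrm{Bern}(\tau)$ and $S\sim\mathrm{Bern}(\frac12)$, define
$$\begin{aligned}
C_1&=I(X;B|S)=h(\bar\delta)-h(\delta), &\qquad \theta&=I(S;B)=\chi(\bar\delta),\\
C_{\rm joint}&=I(XS;B)=C_1+\theta, & C_{\rm c}&=I(X;B)=C_{\rm joint}-\chi(\delta).
\end{aligned}$$
Here $C_1$ is the capacity when the Rx knows the state. By [1, Prop. 1], $C_{\rm c}$ is both the causal capacity and the single-letter precoding rate for a uniform IID state.

Let $\alpha(\delta)=\frac12+\sqrt{\delta(1-\delta)}$, which is strictly increasing on $[0,\frac12]$. Set
$$\gamma=\tfrac1{70}\big(1-h(\delta)\big)\big(\alpha(\bar\delta)-\alpha(\delta)\big)^2\in\big(0,\tfrac1{280}\big].$$

**Theorem 1.** *Let $(M,S^n,X^n)$ be finite random variables with any joint law satisfying the cost constraint, and let $B^n$ be the output of Ex. 1. Define the loss*
$$\ell=C_1-\tfrac1n\big[I(M;B^n)-I(M;S^n)\big].$$
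*Then $\ell\ge0$, and*
$$\tfrac1nH(S^n|B^n)\le\sqrt{\ell/\gamma},\qquad \tfrac1nH(S^n)\le\theta+\sqrt{\ell/\gamma}.\tag{1}$$

*Proof.* We split $\ell$ into three non-negative terms and use each of them to control a change in $\mathcal A$.

The operator $\sqrt{\rho^\delta_{x,s}}$ equals $\frac12(\sqrt{1-\delta}+\sqrt\delta)I$ plus a multiple of $\sigma_s$. Hence
$$\operatorname{tr}\sqrt{\rho^\delta_{x,0}}\sqrt{\rho^\delta_{x',1}}=\alpha(\delta)\qquad\text{for all }x,x'.\tag{2}$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $(S,X,B)=(S_Q,X_Q,B_Q)$ and $E=(Q,B^{Q-1},S_{Q+1}^n)$. Let $\omega$ be the joint state of $SXBME$. Given $(S,X)$, the qubit $B$ is in the state $\rho^\delta_{X,S}$ and is uncorrelated with $ME$.

Telescoping the quantities $I(M;B^iS_{i+1}^n)$, $0\le i\le n$, gives
$$\tfrac1n\big[I(M;B^n)-I(M;S^n)\big]=I(M;B|E)-I(M;S|E)=I(M;B|ES)-I(M;S|EB).$$
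Therefore $\ell=\epsilon_1+\epsilon_2+\epsilon_3$, where
$$\epsilon_1=h(\bar\delta)-H(B|ES),\qquad \epsilon_2=H(B|MES)-h(\delta),\qquad \epsilon_3=I(M;S|EB).$$

*Step 1: without $M$, the qubit looks as if its noise were $\bar\delta$.* Let
$$\bar\omega=\sum_s|s\rangle\langle s|\otimes\rho^{\bar\delta}_{0,s}\otimes\omega^E_s,$$
where $\omega^E_s$ are the blocks of $\omega^{SE}$. Put $p=\Pr[X=1]*\delta$. Since $p\le\bar\delta\le\frac12$,
$$D(\omega^{SBE}\|\bar\omega)=-H(B|ES)-p\log\bar\delta-(1-p)\log(1-\bar\delta)\le\epsilon_1.$$
In particular, $\epsilon_1\ge0$. By (2) and Lemma 1(b),(c),
$$\alpha(\bar\delta)\,\mathcal A(\omega^{SE})=\mathcal A(\bar\omega)\le\mathcal A(\omega^{SBE})+\sqrt{\epsilon_1}.\tag{3}$$

*Step 2: with $M$, it looks as if its noise were $\delta$.* Let $\omega_{x,s}$ be the subnormalized state of $ME$ on the event $(X,S)=(x,s)$. Put $P_s=\omega_{0,s}+\omega_{1,s}$ and $N_s=\omega_{0,s}-\omega_{1,s}$. Let $\Pi_{0,s}$ project onto the positive eigenspace of $N_s$, and let $\Pi_{1,s}=I-\Pi_{0,s}$. This measurement guesses $X$ from $MES$ with error probability
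$$p_e=\tfrac12\Big(1-\sum_s\|N_s\|_1\Big).$$

We first bound $p_e$. Write $H(A)=-\operatorname{tr}A\log A$ for $A\ge0$, and define
$$f(u)=\sum_s\Big[H\big(\tfrac{P_s+uN_s}2\big)+H\big(\tfrac{P_s-uN_s}2\big)-H(P_s)\Big],\qquad u\in[0,1].$$
Then $f(0)=1$ and $f(1-2\delta)=H(B|MES)$. We have $(1-u)P_s\le P_s\pm uN_s\le(1+u)P_s$. For $u<1$, operator monotonicity of the logarithm on the support of $P_s$ therefore gives
$$-f'(u)=\tfrac12\sum_s\operatorname{tr}N_s\big[\log(P_s+uN_s)-\log(P_s-uN_s)\big]\le\tfrac{1-2p_e}2\log\tfrac{1+u}{1-u}.$$
Integrating over $[0,1-2\delta]$ yields $1-H(B|MES)\le(1-2p_e)(1-h(\delta))$. Equivalently,
$$\epsilon_2\ge2p_e\big(1-h(\delta)\big)\ge0.\tag{4}$$

Now let $\Pi=\sum_{s,x}|s,x\rangle\langle s,x|\otimes\Pi_{x,s}$ and $\omega'=\Pi\,\omega^{SXME}\,\Pi/(1-p_e)$. Then $\|\sqrt{\omega^{SXME}}\sqrt{\omega'}\|_1^2=1-p_e$. By Lemma 1(b), the two states are at $d$-distance at most $\sqrt{2p_e}$. Extend $\omega'$ to $B$ by applying the channel to $(X,S)$. By Lemma 1(a), the distance bound holds for the extended states and all their marginals.

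For each $s$, the blocks $\omega'_{0,s}$ and $\omega'_{1,s}$ have orthogonal supports. Thus
$$\sqrt{\sum_x\rho^\delta_{x,s}\otimes\omega'_{x,s}}=\sum_x\sqrt{\rho^\delta_{x,s}}\otimes\sqrt{\omega'_{x,s}},\qquad \sqrt{\sum_x\omega'_{x,s}}=\sum_x\sqrt{\omega'_{x,s}}.$$
Because (2) does not depend on $x,x'$, we get $\mathcal A(\omega'^{\,SBME})=\alpha(\delta)\,\mathcal A(\omega'^{\,SME})$. Applying Lemma 1(c) twice, and then discarding $M$ by Lemma 1(a), gives
$$\mathcal A(\omega^{SBME})\le\alpha(\delta)\,\mathcal A(\omega^{SE})+2\sqrt{2p_e}.\tag{5}$$

*Step 3: $M$ says little about $S$.* The Fawzi–Renner theorem [7] provides a quantum channel $\mathcal R$ from $BE$ to $BME$ with
$$\Big\|\sqrt{\omega^{SBME}}\sqrt{\mathcal R(\omega^{SBE})}\Big\|_1^2\ge2^{-I(M;S|EB)}\ge1-\epsilon_3.$$
By Lemma 1(a)–(c),
$$\mathcal A(\omega^{SBE})\le\mathcal A\big(\mathcal R(\omega^{SBE})\big)\le\mathcal A(\omega^{SBME})+\sqrt{2\epsilon_3}.\tag{6}$$

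*Step 4: conclusion.* Combining (3)–(6) and using the Cauchy–Schwarz inequality,
$$\big(\alpha(\bar\delta)-\alpha(\delta)\big)\mathcal A(\omega^{SE})\le\sqrt{\epsilon_1}+2\sqrt{\frac{\epsilon_2}{1-h(\delta)}}+\sqrt{2\epsilon_3}\le\sqrt{\frac{7\ell}{1-h(\delta)}}.$$
So $\mathcal A(\omega^{SE})\le\sqrt{\ell/(10\gamma)}$. The chain rule, strong subadditivity and Lemma 1(d) give
$$\tfrac1nH(S^n|B^n)\le H(S|E)\le\tfrac2{\ln2}\,\mathcal A(\omega^{SE})\le0.92\sqrt{\ell/\gamma}.\tag{7}$$
This proves the first bound in (1).

The second bound is trivial if $\ell>1$, so assume $\ell\le1$. We have
$$n(C_1-\ell)\le I(M;B^n|S^n)\le H(B^n|S^n)-nh(\delta),$$
and hence $H(B^n|S^n)\ge n(h(\bar\delta)-\ell)$.

The $\sigma_0$ and $\sigma_1$ components of the Bloch vector of $\omega^B$ sum to $1-2p\ge1-2\bar\delta$. Its length is therefore at least $(1-2\bar\delta)/\sqrt2$, so
$$H(B^n)\le nH(B)\le n\big(\theta+h(\bar\delta)\big).$$
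It follows that $\frac1nI(S^n;B^n)\le\theta+\ell$. Add (7) and use $\ell\le\sqrt\ell\le0.06\sqrt{\ell/\gamma}$. ∎

## III. The Threshold for Avoiding Rate Loss over the 3-CQBC

We now turn to the broadcast channel of [1, Ex. 2].

**Ex. 2.** Let $\delta$ and $\tau$ be as in Ex. 1, and let $0\le\delta_2\le\delta_3<\frac12$. The Tx inputs three bits $(x_1,x_2,x_3)$. Rx 1 obtains $B$ in the state $\rho^\delta_{x_1,\,x_2\oplus x_3}$. For $i=2,3$, Rx $i$ obtains the output $Y_i$ of a binary symmetric channel $\mathrm{BSC}(\delta_i)$ with input $x_i$, whose capacity is $C_i=1-h(\delta_i)$. The input $X_1$ has average cost at most $\tau$.

The messages $M_1,M_2,M_3$ are independent and uniform. The encoder is any map, possibly stochastic, from the three messages to the three input sequences. The capacity region is the closure of the set of rate triples attainable with vanishing average error. Let $R_1^*$ be the largest $R_1$ for which $(R_1,C_2,C_3)$ lies in this region. Write $S^n=X_2^n\oplus X_3^n$ and
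$$\Delta=C_2-\theta=C_1+C_2-C_{\rm joint}.$$

We begin with a coding strategy that serves both of our theorems. Rx 1 decodes the interference completely on a fraction $1-\varepsilon$ of the positions. On the rest, it decodes only the parities of groups of $k$ positions.

Send $k$ uniform bits through $s\mapsto\rho^\delta_{0,s}$, and let $J_k(\delta)$ be the Holevo information between their parity and the $k$ outputs. The corresponding quantity for $\mathrm{BSC}(\delta)$ is
$$r_k(\delta)=1-h\Big(\frac{1-(1-2\delta)^k}2\Big).$$

**Proposition 1.** *Let $k\ge1$, and let $\varepsilon\in[0,1]$ be rational with*
$$(1-\varepsilon)\Delta\le\varepsilon\,\frac{J_k(\bar\delta)-r_k(\delta_2)}k.\tag{8}$$
*Then $R_1^*\ge(1-\varepsilon)C_1+\varepsilon C_{\rm c}$.*

*Proof.* We use the random coding theorem for memoryless CQ channels [13] in the following form. If the codewords are pairwise independent, each is IID with a given input law, and the rate is below the Holevo information of that law, then the expected error tends to zero.

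Divide the $n$ positions into frames of a fixed length $m$. Each frame consists of $(1-\varepsilon)m$ single positions and $\varepsilon m/k$ groups of $k$ positions. For $s\in\mathbb F_2^m$, let $U(s)$ list the single bits and the group parities, and let $V(s)$ list the first $k-1$ bits of every group. The map $s\mapsto(U,V)$ is a linear bijection. For a uniform frame sent over $\mathrm{BSC}(\delta_i)$,
$$\tfrac1mI(U;Y_i^m)=a_i:=(1-\varepsilon)C_i+\varepsilon\frac{r_k(\delta_i)}k,\qquad\tfrac1mI(V;Y_i^m|U)=C_i-a_i.$$
We have $0<a_3\le a_2$, and (8) says that
$$a_2\le(1-\varepsilon)\theta+\varepsilon\frac{J_k(\bar\delta)}k.\tag{9}$$

*Codebooks.* Fix $\zeta\in(0,a_3)$. For $i=2,3$, split message $i$ into a part $w_i$ of rate $a_i-\zeta$ and a part $w_i'$ of rate $(C_i-a_i-\zeta)_+$. Pad $w_3$ with zeros to the length of $w_2$. Draw a uniform binary matrix $G$ and uniform vectors $b_2,b_3$.

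The $U$-sequence of $X_i^n$ is $w_iG\oplus b_i$. Its $V$-sequence is word $w_i'$ of a uniform IID codebook. User 1 has an IID $\mathrm{Bern}(\tau')$ codebook with $\tau'<\tau$. All these objects are independent.

*Rxs 2 and 3.* Averaged over its $V$-codebook, Rx $i$ sees a memoryless channel from $U$. The words $wG\oplus b_i$ are uniform and pairwise independent, so it decodes $w_i$. It then decodes $w_i'$ with the $U$-sequence as side information.

*Rx 1.* The $U$-sequence of $S^n$ is $(w_2\oplus w_3)G\oplus b_2\oplus b_3$. This is a word of a uniform, pairwise independent code of rate $a_2-\zeta$. Averaged over the $V$-codebooks and user 1's codebook, Rx 1 sees a memoryless channel from $U$. As $\tau'\to\tau$, its Holevo information per position tends to the right side of (9). So for $\tau'$ close to $\tau$, Rx 1 decodes this sequence. By the gentle measurement lemma, the expected disturbance to $B^n$ vanishes in trace norm.

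Averaged over the codebooks of users 2 and 3, $S^n$ is uniform and independent of user 1's codebook. Rx 1 can therefore decode $M_1$ over the memoryless channel $X_1^m\to(B^m,U)$. As $\tau'\to\tau$, each single position contributes $C_1$ to the Holevo information of this channel. Each group contributes at least $kC_{\rm c}$, which is its value when the parity is discarded.

The cost constraint holds with probability tending to one, so a good deterministic code exists. Let $\tau'\to\tau$ and then $\zeta\to0$. ∎

**Theorem 2.** *In Ex. 2,*
$$R_1^*\le C_1-\gamma\,(\Delta_+)^2.\tag{10}$$
*The triple $(C_1,C_2,C_3)$ lies in the capacity region if and only if $C_1+C_2\le C_{\rm joint}$. Every sequence of codes attaining it satisfies $H(X_2^n\oplus X_3^n\,|\,B^n)=o(n)$.*

*Proof.* If $\Delta\le0$, Prop. 1 with $\varepsilon=0$ gives $R_1^*\ge C_1$. This is [1, Thm. 2] with the boundary cases included.

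For the converse, take codes with vanishing error and rates tending to $(R_1,C_2,C_3)$. For $i=2,3$, Fano's inequality gives $I(M_i;Y_i^n)\ge nC_i-o(n)$. Hence $H(Y_i^n|M_i)\le nh(\delta_i)+o(n)$. Mrs. Gerber's lemma [9] states that
$$\tfrac1nH(Y_i^n|M_i)\ge h\Big(\delta_i*h^{-1}\big(\tfrac1nH(X_i^n|M_i)\big)\Big).$$
Since $\delta_i<\frac12$, it follows that $H(X_i^n|M_i)=o(n)$.

This has two consequences. First, the interference is almost independent of $M_1$:
$$I(M_1;S^n)\le I(M_1;M_2M_3)+H(S^n|M_2M_3)=o(n).$$
Second, its entropy rate is at least $C_2$:
$$\begin{aligned}
H(S^n)&\ge H(X_2^n|X_3^n)\ge H(X_2^n|M_3)-H(X_3^n|M_3)\\
&\ge I(M_2;X_2^n)-o(n)\ge nC_2-o(n).
\end{aligned}$$
The third inequality uses the independence of $M_2$ and $M_3$.

Apply Thm. 1 to $(M_1,S^n,X_1^n)$. Fano's inequality and the Holevo bound give $I(M_1;B^n)\ge nR_1-o(n)$, so
$$0\le\ell\le C_1-R_1+o(1).$$
The second bound in (1) now gives $C_2\le\theta+\sqrt{(C_1-R_1)/\gamma}$, which is (10). If $R_1=C_1$, then $\ell\to0$, and the first bound in (1) gives the last assertion. ∎

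The same argument rules out single-layer IID codebooks, whatever precoding is used for user 1. This class differs from the layered one of [1, Prop. 3].

**Corollary 1.** *For $i=2,3$, suppose that $X_i^n$ is confined to a codebook of $2^{n(C_i+o(1))}$ words, with all words of both codebooks drawn independently and uniformly. Let the encoder and decoders depend on the codebooks in any way. Almost surely, attaining $(R_1,C_2,C_3)$ requires*
$$R_1\le C_1-\gamma\big(\min\{1,C_2+C_3\}-\theta\big)_+^2.$$
*Thus, if $C_2\le\theta<C_2+C_3$, coset codes attain $(C_1,C_2,C_3)$ and these codebooks do not.*

*Proof.* Fix the first codebook and a word $s^n$. The number of words of the second codebook that fall in the translate of the first by $s^n$ is binomial, with mean at most $\mu=2^{n(C_2+C_3-1+o(1))}$. By the Chernoff bound, it exceeds $\max\{2n,6\mu\}$ with probability at most $2^{-2n}$.

A union bound over $s^n$ and the Borel–Cantelli lemma show that, almost surely,
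$$H(X_2^nX_3^n|S^n)\le n(C_2+C_3-1)_++o(n).$$
Fano's inequality gives $H(X_2^nX_3^n)\ge n(C_2+C_3)-o(n)$. Hence $H(S^n)\ge n\min\{1,C_2+C_3\}-o(n)$. Conclude as in Thm. 2, noting that $\theta<1$. ∎

**Past the threshold.** For $\Delta>0$, the two strategies discussed in [1] give the benchmark
$$R_0=\max\{C_{\rm joint}-C_2,\;C_{\rm c}\}.$$
The first term corresponds to decoding all of the interference, and the second to precoding for it as a uniform IID state. The two terms meet at $C_2=\chi(\delta)$.

When $\Delta>0$, condition (8) can hold with $\varepsilon<1$ only if Rx 1 learns *more* about a parity than Rx 2 does, although it learns *less* about each bit. For commuting outputs, Mrs. Gerber's lemma forbids this: among classical channels with a given mutual information for a uniform bit, the BSC reveals the most about parities. For the noisy BB84 states it does happen.

**Theorem 3.** *Fix $\delta\in[0.02,\frac12)$. There are constants $\tau_0,\zeta_0,g>0$, depending only on $\delta$, such that for $0<\tau<\tau_0$ and $\theta<C_2\le\chi(\delta)+\zeta_0$,*
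$$R_1^*\ge C_1-(C_1-C_{\rm c})\frac{\Delta}{\Delta+g}>R_0.\tag{11}$$
*If $C_2=\chi(\delta)$, then $R_1^*/C_1\to1$ as $\tau\to0$, whereas $R_0\le C_1/2$.*

*Proof.* Define $\delta_*\in(0,\frac12)$ by $1-h(\delta_*)=\chi(\delta)$. Lemma 2 of the Appendix gives, for even $k$ and an explicit $\eta(\delta)$,
$$J_k(\delta)\ge\frac{\eta(\delta)^k}{2(k+1)},\qquad r_k(\delta_*)\le(1-2\delta_*)^{2k}.$$
Lemma 3(a) gives $(1-2\delta_*)^2<\eta(\delta)$. We can therefore fix $k$ with
$$2g:=\frac{J_k(\delta)-r_k(\delta_*)}k>0.$$
By continuity, there are $\tau_0,\zeta_0>0$ such that $(J_k(\bar\delta)-r_k(\delta_2))/k\ge g$ whenever $\tau<\tau_0$ and $|C_2-\chi(\delta)|\le\zeta_0$.

The difference $C_1-C_{\rm c}=\chi(\delta)-\theta$ is positive by Lemma 3(b), and it tends to zero with $\tau$. Decrease $\tau_0$ until this difference is below $\min\{\zeta_0,g\}$ for all $\tau<\tau_0$. Every $C_2$ in the statement then satisfies $|C_2-\chi(\delta)|\le\zeta_0$.

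So (8) holds for every rational $\varepsilon\in[\Delta/(\Delta+g),1]$, and Prop. 1 gives the first inequality in (11). The resulting rate exceeds $C_{\rm c}$ because $\Delta/(\Delta+g)<1$. It exceeds $C_1-\Delta=C_{\rm joint}-C_2$ because $C_1-C_{\rm c}<g$.

Finally, let $C_2=\chi(\delta)$. Then $\Delta=C_1-C_{\rm c}\le C_1$, so (10) and (11) give
$$C_1-C_1^2/g\le R_1^*\le C_1.$$
As $\tau\to0$ we have $C_1\to0$, and hence $R_1^*/C_1\to1$. Meanwhile $R_0=C_{\rm c}\le C_1/2$ by Lemma 3(b). ∎

We have not determined $R_1^*$ for $\Delta>0$. Our lower bound on the loss is quadratic in $\Delta$, while our upper bound is linear for small $\Delta$. The constants in Thm. 3 may be very small, and we make no claim of a gain over $R_0$ when $\delta<0.02$.

## Appendix: Auxiliary Overlap and Parity Lemmas

### A. Overlaps

**Lemma 1.** *The following hold for all states $\rho,\rho'$, taken to be classical on $S$ wherever $\mathcal A$ appears.*

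*(a) Quantum channels do not increase $d$. Channels that do not act on $S$ do not decrease $\mathcal A$.*

*(b) $d(\rho,\rho')^2\le D(\rho\|\rho')$ and $d(\rho,\rho')^2\le2\big(1-\|\sqrt\rho\sqrt{\rho'}\|_1^2\big)$.*

*(c) $|\mathcal A(\rho)-\mathcal A(\rho')|\le d(\rho,\rho')$.*

*(d) For a state $\rho$ on $SE$, $H(S|E)\le\log(1+2\mathcal A(\rho))$.*

*Proof.* We use two standard facts about the Petz–Rényi divergence of order $\frac12$ [14]. For $K,K'\ge0$, applying a channel to both operators does not decrease $\operatorname{tr}\sqrt K\sqrt{K'}$. For a state $\rho$ and $K\ge0$, we have $D(\rho\|K)\ge-2\log\operatorname{tr}\sqrt\rho\sqrt K$.

Since $d^2=2-2\operatorname{tr}\sqrt\rho\sqrt{\rho'}$, these facts give (a) and the first half of (b). The second half follows from Hölder's inequality:
$$\|\sqrt\rho\sqrt{\rho'}\|_1\le\|\rho^{1/4}\|_4\,\|\rho^{1/4}\rho'^{1/4}\|_2\,\|\rho'^{1/4}\|_4=\big(\operatorname{tr}\sqrt\rho\sqrt{\rho'}\big)^{1/2}.$$

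For (c), let $W$ exchange the two blocks. It is a self-adjoint isometry for the Hilbert–Schmidt inner product, and $2\mathcal A(\rho)=\langle\sqrt\rho,W\sqrt\rho\rangle$. Hence
$$2|\mathcal A(\rho)-\mathcal A(\rho')|=\big|\big\langle\sqrt\rho-\sqrt{\rho'},\,W(\sqrt\rho+\sqrt{\rho'})\big\rangle\big|\le2d(\rho,\rho').$$

For (d), take $K=I\otimes\rho^E$ and use the Cauchy–Schwarz inequality:
$$H(S|E)\le2\log\operatorname{tr}\big[(\sqrt{\rho_0}+\sqrt{\rho_1})\sqrt{\rho^E}\big]\le\log\operatorname{tr}(\sqrt{\rho_0}+\sqrt{\rho_1})^2=\log(1+2\mathcal A(\rho)).\qquad∎$$

### B. Information About a Long Parity

For $y\in[0,1]$, let
$$\Phi(y)=\ln2\,\Big[1-h\Big(\frac{1-\sqrt y}2\Big)\Big]=\sum_{j\ge1}\frac{y^j}{2j(2j-1)}.$$
The series shows that $y/2\le\Phi(y)\le y\ln2$. Put
$$z=\frac{(1-2\delta)^2}2,\qquad\eta(\delta)=\frac z{\sqrt{1-z}}.$$

**Lemma 2.** *For $\delta\in[0,\frac12)$ and even $k$,*
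$$J_k(\delta)\ge\frac{\eta(\delta)^k}{2(k+1)},\qquad r_k(\delta)\le(1-2\delta)^{2k}.$$

*Proof.* The second bound is $\Phi(y)\le y\ln2$.

For the first, put $t=\sqrt z$, $L=(\sigma_0+\sigma_1)/\sqrt2$ and $T=(\sigma_0-\sigma_1)/\sqrt2$. Then $\rho^\delta_{0,s}=\frac12(I+tL+(-1)^stT)$. Given the parity $p$, the $k$ outputs are in the state
$$\Big(\frac{I+tL}2\Big)^{\otimes k}+(-1)^p\Big(\frac t2\Big)^kT^{\otimes k}.$$
Since $L$ and $T$ anticommute, we can choose an eigenbasis of $L$ whose two vectors are exchanged by $T$. For each pair of complementary strings $b,\bar b$ of weight $k/2$, measure along $(|b\rangle\pm|\bar b\rangle)/\sqrt2$. Declare an erasure on the orthogonal complement of all these vectors.

The outcome $\pm$ for a given pair has probability $\nu\pm(-1)^p(t/2)^k$, where $\nu=((1-z)/4)^{k/2}$. So with probability $w=\binom k{k/2}\nu$, independently of $p$, the parity is seen through a BSC with flip probability $(1-\beta)/2$, where $\beta=(t/2)^k/\nu$. By the Holevo bound,
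$$J_k(\delta)\ge\frac{w\,\Phi(\beta^2)}{\ln2}\ge\frac{w\beta^2}2=\frac12\binom k{k/2}2^{-k}\,\eta(\delta)^k\ge\frac{\eta(\delta)^k}{2(k+1)}.\qquad∎$$

**Lemma 3.** *(a) If $\delta\in[0.02,\frac12)$ and $1-h(\delta_*)=\chi(\delta)$, then $(1-2\delta_*)^2<\eta(\delta)$.*

*(b) For all $\delta,\tau$ as in Ex. 1, $C_{\rm c}\le C_1/2$.*

*Proof.* (a) Since $\Phi$ is increasing, it suffices to show that $\Phi(\eta(\delta))>\chi(\delta)\ln2$. The power series of $\Phi(z/\sqrt{1-z})$ has non-negative coefficients. The first four are
$$\tfrac12,\qquad\tfrac13,\qquad\tfrac3{16}+\tfrac1{12}+\tfrac1{30}>0.3,\qquad\tfrac5{32}+\tfrac1{12}+\tfrac1{20}+\tfrac1{56}>0.3.$$
So $\Phi(\eta(\delta))\ge q(z):=\frac z2+\frac{z^2}3+0.3z^3+0.3z^4$. Also $\chi(\delta)\ln2=\Phi(2z)-\Phi(z)$. Therefore
$$\frac{q(z)-\chi(\delta)\ln2}{z^4}=\frac1{12z^2}+\frac1{15z}+\frac9{280}-\sum_{j\ge5}\frac{2^j-1}{2j(2j-1)}z^{j-4}.$$
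The right side is decreasing in $z$. It is thus enough to check that it is positive at $\delta=0.02$, where $z=0.4608$. There $q(z)>0.3440$ and $\chi(\delta)\ln2<0.3427$.

(b) Put $\bar z=(1-2\bar\delta)^2/2<z$. Then $C_1\ln2=\Phi(2z)-\Phi(2\bar z)$ and $C_{\rm c}\ln2=\Phi(z)-\Phi(\bar z)$. The $j$-th term of the first series is $2^j$ times that of the second, and all terms are positive. ∎
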